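\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Power Series for the Value of Distorted Information under Fixed Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader who can influence the reliability of messages between two followers needs to know how his payoff responds. For a finite discounted game with fixed finite-memory policies, Chang, Keblis, Li, Iakovou and White showed that the leader's value is a power series in the two distortion probabilities $\epsilon_1,\epsilon_2$, and they gave explicit ranges of convergence. We give a short, self-contained proof of their theorem: condition on which messages are distorted, multiply out, and sum one scalar geometric series. The proof needs no dynamic programming equation, matrix, or coefficient recursion. For discount factor $\beta$, it gives absolute convergence whenever $\beta(1+2\epsilon_1)(1+2\epsilon_2)<1$, which includes both of the original ranges. An example shows that no larger region of absolute convergence is valid for all games and fixed policies.
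\end{abstract}

\section{Introduction}

Units that operate apart must act on what they tell each other, and what they are told may be wrong. A commander may be able to make such errors rarer among allies or more frequent among adversaries. To decide whether this is worth the expense, the commander needs to know how the outcome depends on the error rates.

Chang et al.\ (2019) posed this question in a partially observable stochastic game with one leader and two followers. Their central result, Theorem~1, expands the leader's value under fixed finite-memory policies as a power series in the distortion probabilities $\epsilon_1,\epsilon_2$. The series converges for $0<\epsilon_1,\epsilon_2<1$ when the discount factor satisfies $\beta\le 1/9$, and for $0<\epsilon_1,\epsilon_2<(1-\beta)/(8\beta)$ otherwise. Their analysis of when and where to invest rests on its coefficients. The original proof runs value iteration, follows four families of doubly indexed arrays through the iteration, and bounds their limits with a two-case lemma on a recurrence in two indices.

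In this paper, we obtain the theorem from one observation. Once we specify which messages are distorted, the game no longer depends on $\epsilon_1$ or $\epsilon_2$. These parameters enter only through one factor per message, either $\epsilon_i$ or $1-\epsilon_i$. Replacing every monomial by its absolute value changes the sum of the two alternatives from $1$ to $1+2\epsilon_i$. The entire expansion is therefore dominated by a geometric series with ratio $\beta(1+2\epsilon_1)(1+2\epsilon_2)$.

\medskip
\textbf{Related Literature}. The closest work is Chang et al.\ (2019), to which the game and the theorem are due. A journal version appeared as Chang et al.\ (2022). Our numbering and comparisons refer to the 2019 version, which is the one we have read. Its channel model is that of Ortiz et al.\ (2013). As we recall it, the latter paper also contains a single-agent expansion in one error parameter; we use none of its results.

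In the literature on Markov chains and decision processes, expansions of this kind are usually derived from the transition matrix, in the tradition of Schweitzer (1968). Tang et al.\ (2020, Theorem~1) expanded a discounted value in powers of the difference between two transition matrices by iterating a resolvent identity. Harwood et al.\ (2026, Lemma~3.4) used a matrix geometric series to show analyticity in the transition probabilities. M\"uller and Mont\'ufar (2021) studied the value as a rational function of a memoryless policy, while Kraske et al.\ (2026) computed how much observation error a given policy can tolerate.

Our method comes from probability theory. Kesten (1981) proved analyticity in percolation by writing an expectation as a sum over finite configurations and bounding their polynomial weights. The bounds that we apply to the two weights of a single coin appear in the proof of Lemma~4.1 of Georgakopoulos and Panagiotis (2018). Similarly, Nacu and Peres (2005, Theorem~2) showed that a probability determined by a number of coin tosses with exponential tails is analytic in the bias of the coin. We claim no novelty for this principle. Here discounting supplies the exponential tail, and the bounds can be summed exactly.

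\medskip
The paper makes three contributions.
\begin{enumerate}[(i)]
\item We prove the whole of Theorem~1 of Chang et al.\ (2019) from the definition of the game. The same argument expands the value about any pair of distortion probabilities.
\item We recover the coefficient bounds and equations that their later results take from the original proof.
\item We determine the largest region in which the expansion about perfect communication converges absolutely for all games and fixed policies.
\end{enumerate}

Section~\ref{sec:setup} describes the game. Section~\ref{sec:value} states the theorem and then treats the coefficients and the sharpness of the region. Section~\ref{sec:discussion} compares the proof with the alternatives, and Section~\ref{sec:conclusion} concludes. Appendix~A contains all proofs.

\section{The Game Setup}\label{sec:setup}

We use the game of Chang et al.\ (2019), with lighter notation. The agents are a leader $L$ and followers $F_1,F_2$.

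\subsection{Model Assumptions}

All state, observation and action spaces are finite, and $0<\beta<1$. As in the original theorem, (i) the three policies stay fixed while $\epsilon=(\epsilon_1,\epsilon_2)\in[0,1]^2$ varies, and (ii) the leader's belief is a free argument of the value function and stays fixed when we differentiate in $\epsilon$. The policies may be randomized and need not be optimal. No relation among the agents' rewards is assumed.

\subsection{Model Formulation}

At epoch $t=0,1,\dots$ the state is $s(t)=(s^L(t),s^{F_1}(t),s^{F_2}(t))$, where the leader's state $s^L=(s^L_1,s^L_2)$ has two parts. The agents choose a joint action $a(t)$, the leader earns $r^L(s(t),a(t))$, and the next state is drawn from a distribution $P(\cdot\mid s(t),a(t))$ that does not involve $\epsilon$.

The leader sees the whole state. Follower $i$ sees $s^{F_1}$, $s^{F_2}$ and $s^L_i$, and receives a message $z^{F_i}$ about $s^L_{3-i}$ through channel $i$. At each epoch $t\ge1$, given the past and the new state, the two messages are independent and have distributions
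\begin{equation}\label{eq:channel}
Q^i(z\mid s^L_{3-i})=
\begin{cases}
1-\epsilon_i & \text{if } z=s^L_{3-i},\\
\epsilon_i\,\sigma^i(z\mid s^L_{3-i}) & \text{if } z\ne s^L_{3-i}.
\end{cases}
\end{equation}
Here $\sigma^i(\cdot\mid s^L_{3-i})$ is a fixed probability distribution on the incorrect messages.

Agent $j$ remembers a \emph{window} $\zeta^j(t)$. It consists of the agent's current state and observation, together with a fixed number of its own earlier states, observations and actions. A finite-memory policy $\delta^j$ draws the agent's action from $\delta^j(\cdot\mid\zeta^j(t))$, and the agents randomize independently. Write $\zeta^F=(\zeta^{F_1},\zeta^{F_2})$ and $\zeta=(\zeta^L,\zeta^F)$. The joint window $\zeta$ contains the current state $s$, so we may define
\[
R(\zeta)=\sum_a r^L(s,a)\prod_j\delta^j(a^j\mid\zeta^j),
\qquad M=\|R\|,
\]
where $\|f\|=\max_\zeta|f(\zeta)|$.

Suppose that play starts with the leader's window equal to $\zeta^L$ and the followers' windows drawn from a distribution $y$, the leader's belief. The leader's value is
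\[
v_\epsilon(\zeta^L,y)=E_\epsilon\Big[\sum_{t\ge0}\beta^t r^L(s(t),a(t))\Big]
=\sum_{t\ge0}\beta^t E_\epsilon\big[R(\zeta(t))\big].
\]
Future play depends on the past only through the current joint window. Hence $v_\epsilon(\zeta^L,y)$ is also the leader's continuation value after any history that leaves him with window $\zeta^L$ and posterior $y$.

\section{Value of Distorted Information}\label{sec:value}

We first state the expansion. Its proof does not use the two subsections that follow it.

\subsection{The Power Series for the Leader's Value}

\begin{theorem}\label{thm:main}
Fix finite-memory policies for the three agents and a discount factor $0<\beta<1$.
\begin{enumerate}[(a)]
\item For each $\epsilon\in[0,1]^2$, exactly one real function $g_\epsilon$ on the joint windows satisfies
\[
v_\epsilon(\zeta^L,y)=\sum_{\zeta^F}y(\zeta^F)\,g_\epsilon(\zeta^L,\zeta^F)
\quad\text{for all $\zeta^L$ and $y$.}
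\]
\item For each $e\in[0,1]^2$ there are vectors $\alpha_e^{k,l}$, $k,l\ge0$, such that
\[
g_{e+h}=\sum_{k,l\ge0}h_1^k h_2^l\,\alpha_e^{k,l},
\]
with absolute convergence, whenever $e+h\in[0,1]^2$ and
\begin{equation}\label{eq:region}
\beta(1+2|h_1|)(1+2|h_2|)<1.
\end{equation}
\item In particular, with $\alpha^{k,l}=\alpha^{k,l}_{(0,0)}$, the expansion $g_\epsilon=\sum_{k,l\ge0}\epsilon_1^k\epsilon_2^l\alpha^{k,l}$ holds
\begin{enumerate}[(i)]
\item for $0\le\epsilon_1,\epsilon_2<1$, if $\beta\le1/9$;
\item for $0\le\epsilon_1,\epsilon_2<\frac{1-\beta}{8\beta}$, if $\beta>1/9$.
\end{enumerate}
For fixed $(\zeta^L,y)$, the value $v_\epsilon(\zeta^L,y)$ is infinitely differentiable in $\epsilon$ on all of $[0,1]^2$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) contain Theorem~1 of Chang et al.\ (2019). For (a), we take $g_\epsilon(\zeta)$ to be the value of the game started from $\zeta$. For (b), we condition on the pattern of distortions and multiply out the probability of each pattern. Both ranges in (c) then follow from the inequality $(1+2u)^2\le1+8u$ for $0\le u\le1$.

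\subsection{The Coefficients}

The later results of Chang et al.\ (2019) use two by-products of their proof: bounds on the coefficients and linear equations for them. Both remain available. Define
\[
m_{k,l}=2^{k+l}\sum_{t\ge0}\beta^t\binom tk\binom tl,
\qquad q=\frac{8\beta}{1-\beta}.
\]

\begin{proposition}\label{prop:bounds}
In the setting of Theorem~\ref{thm:main}, $\|\alpha_e^{k,l}\|\le M m_{k,l}$ for all $e\in[0,1]^2$ and $k,l\ge0$. Moreover,
\[
m_{1,0}=m_{0,1}=\frac{2\beta}{(1-\beta)^2},
\qquad
(1-\beta)\,m_{k,l}\le
\begin{cases}
q^{\max(k,l)} & \text{if }\beta\le1/9,\\
q^{k+l} & \text{if }\beta>1/9.
\end{cases}
\]
\end{proposition}

For $e=(0,0)$, this gives the norm bounds in their Theorem~4.

For $b_1,b_2\in\{0,1\}$, let $P_{b_1b_2}$ be the one-step transition matrix of the joint window when $\epsilon=(b_1,b_2)$. Put
\[
D_1=P_{10}-P_{00},\qquad D_2=P_{01}-P_{00},\qquad D_{12}=P_{11}-P_{10}-P_{01}+P_{00}.
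\]

\begin{proposition}\label{prop:equations}
In the setting of Theorem~\ref{thm:main}, $\alpha^{0,0}=R+\beta P_{00}\alpha^{0,0}$. For $(k,l)\ne(0,0)$,
\[
\alpha^{k,l}=\beta P_{00}\alpha^{k,l}+\beta D_1\alpha^{k-1,l}+\beta D_2\alpha^{k,l-1}+\beta D_{12}\alpha^{k-1,l-1},
\]
where a coefficient with a negative index is zero.
\end{proposition}

The four terms on the right are the arrays called $\Lambda$, $\Delta$, $\bar\Delta$ and $\Theta$ in the original proof. They are useful for computing the coefficients, although we do not need them to prove convergence.

\subsection{The Limits of Absolute Convergence}

The estimate behind Theorem~\ref{thm:main} ignores all cancellation between monomials. The next example shows that there may be none.

\begin{example}\label{ex:parity}
(\textit{Every Distortion Reverses the Payoff}) Let $s^L_1$, $s^L_2$, $s^{F_1}$, $a^{F_1}$ and $a^{F_2}$ take values in $\{-1,1\}$. Follower 2 has a single state, and the leader has a single action. At each epoch $t\ge1$, the two parts of the leader's state are redrawn uniformly, independently of each other and of the past. Follower $i$ tries to guess the part he cannot see and earns $c_i=a^{F_i}s^L_{3-i}$. The leader's reward and the remaining transition are
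\[
r^L(s(t),a(t))=s^{F_1}(t+1)=s^{F_1}(t)\,c_1(t)\,c_2(t).
\]
Each follower trusts his message and plays $a^{F_i}=z^{F_i}$. Thus $R(\zeta)=\pm1$ and $M=1$.
\end{example}

\begin{proposition}\label{prop:sharp}
In Example~\ref{ex:parity}, for every $0<\beta<1$,
\[
g_\epsilon=\frac{R}{1-\beta(1-2\epsilon_1)(1-2\epsilon_2)},
\qquad
\alpha^{k,l}=(-1)^{k+l}m_{k,l}R.
\]
The series $\sum_{k,l}\epsilon_1^k\epsilon_2^l\alpha^{k,l}$ converges absolutely at $\epsilon\in[0,1]^2$ if and only if $\beta(1+2\epsilon_1)(1+2\epsilon_2)<1$.
\end{proposition}

Thus, at $e=(0,0)$, a single game attains all the bounds $Mm_{k,l}$ and shows that \eqref{eq:region} cannot be relaxed as a general condition for absolute convergence. Particular games may have a larger region.

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses conditioning, the distributive law and elementary facts about absolutely convergent series. It removes the fixed-point equation and the result imported to handle it, the induction over value iterates, the passage to the limit in each coefficient, and the recurrence lemma of the original proof.

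The shortest alternative that we know adapts the matrix method. One forms the transition matrix $P_\epsilon$ of the joint window, shows that $g_\epsilon=(I-\beta P_\epsilon)^{-1}R$, and expands in powers of $\beta(I-\beta P_{00})^{-1}(P_\epsilon-P_{00})$, as in Tang et al.\ (2020). This is not yet a series of monomials. One must still split $P_\epsilon-P_{00}$ into three terms, bound their norms and that of the inverse, and regroup the matrix products. That route also reaches \eqref{eq:region} at $e=(0,0)$. Conditioning on the distortions leaves only the regrouping, and performs it on scalars.

Because it uses no transition matrix, our argument also applies to policies with unbounded memory. Fix any history-dependent policies and any initial distribution, none of which depend on $\epsilon$. Steps 2 and 3 of the proof then hold with $r^L(s(t),a(t))$ in place of $R(\zeta(t))$ and $\max|r^L|$ in place of $M$. So the leader's expected discounted reward again has the expansion in part (b).

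The proof also accounts for the original constants. The threshold $1/9$ arises because $(1+2\epsilon_1)(1+2\epsilon_2)=9$ at $\epsilon=(1,1)$. For $\beta>1/9$, Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} show that the largest square $[0,u)^2$ on which absolute convergence is guaranteed has
\[
u=\tfrac12\big(\beta^{-1/2}-1\big).
\]
This exceeds $(1-\beta)/(8\beta)$ by the factor $4/(1+\beta^{-1/2})$, which tends to $2$ as $\beta\to1$. At $\beta=0.9$, for instance, the guaranteed range grows from about $0.014$ to about $0.027$.

\section{Conclusions and Future Research Directions}\label{sec:conclusion}

We have derived the power series theorem of Chang et al.\ (2019) by conditioning on the pattern of distorted messages. For fixed policies, one geometric series gives convergence, smoothness and coefficient bounds. At perfect communication, the resulting bounds and region of absolute convergence are the best possible over all games.

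We have not treated followers who change their policies as the channels change. Also, Example~\ref{ex:parity} is a general-sum game. We do not know whether a larger region can be guaranteed when the followers play optimally and their rewards are equal or opposite to the leader's.

\section*{Appendix A: Proofs}

\begin{proof}[PROOF OF THEOREM \ref{thm:main}]
\emph{Step 1: The function $g$.} Let
\[
g_\epsilon(\zeta)=\sum_{t\ge0}\beta^tE_\epsilon\big[R(\zeta(t))\mid\zeta(0)=\zeta\big].
\]
Conditioning on the followers' initial windows gives the identity in (a). Taking $y$ to be a point mass shows that no other function satisfies it.

\medskip
\emph{Step 2: Condition on the distortions.} Fix $\zeta(0)=\zeta$. By \eqref{eq:channel}, we can generate the play in two stages. First toss independent coins $b_{i,n}\in\{0,1\}$, for $i=1,2$ and $n\ge1$, with $\Pr(b_{i,n}=1)=\epsilon_i$. Then run the game, letting channel $i$ at epoch $n$ deliver the truth if $b_{i,n}=0$ and a draw from $\sigma^i$ if $b_{i,n}=1$.

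For a pattern $b\in\{0,1\}^{2\times t}$, let $\rho_t(b)$ be the expectation of $R(\zeta(t))$ when the second stage is run with that pattern. The second stage does not involve $\epsilon$, so neither does $\rho_t(b)$. Also $|\rho_t(b)|\le M$. Writing $w_1(x)=x$ and $w_0(x)=1-x$, we have
\begin{equation}\label{eq:patterns}
g_\epsilon(\zeta)=\sum_{t\ge0}\beta^t\sum_{b\in\{0,1\}^{2\times t}}\rho_t(b)\prod_{i=1}^2\prod_{n=1}^t w_{b_{i,n}}(\epsilon_i).
\end{equation}

\emph{Step 3: Multiply out.} Put $\epsilon=e+h$, so that each factor $w$ is either $e_i+h_i$ or $(1-e_i)-h_i$. Multiply out every product in \eqref{eq:patterns} into monomials in $h_1,h_2$, without collecting terms. Taking the absolute value of every monomial turns the two possible factors into $e_i+|h_i|$ and $(1-e_i)+|h_i|$, whose sum is $1+2|h_i|$. Summing over $b$ and $t$, we find that for any real $h_1,h_2$ the absolute values of all the monomials total at most
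\begin{equation}\label{eq:majorant}
M\sum_{t\ge0}\beta^t(1+2|h_1|)^t(1+2|h_2|)^t.
\end{equation}
This is finite under \eqref{eq:region}, so we may collect like powers. Let $\alpha_e^{k,l}(\zeta)$ be the sum of the coefficients of all the monomials in $h_1^kh_2^l$. It does not depend on $h$, and it converges absolutely by \eqref{eq:majorant} with small nonzero $h_1,h_2$. This proves (b).

\medskip
\emph{Step 4: The stated ranges.} Let $u=\max(\epsilon_1,\epsilon_2)$. In both (i) and (ii) we have $u<1$ and $8\beta u<1-\beta$. Hence
\[
\beta(1+2\epsilon_1)(1+2\epsilon_2)\le\beta(1+2u)^2\le\beta(1+8u)<1,
\]
and (b) applies with $e=(0,0)$ and $h=\epsilon$. Finally, \eqref{eq:region} holds for all small $h$. By (a) and (b), $v_\epsilon(\zeta^L,y)$ therefore agrees with a convergent power series near each point of $[0,1]^2$, and so it is infinitely differentiable.
\end{proof}

\begin{proof}[PROOF OF PROPOSITION \ref{prop:bounds}]
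The count that gives \eqref{eq:majorant} holds separately for each power $h_1^kh_2^l$. Thus $\|\alpha_e^{k,l}\|$ is at most $M$ times the coefficient of $x_1^kx_2^l$ in
\[
G(x)=\sum_{t\ge0}\beta^t(1+2x_1)^t(1+2x_2)^t.
\]
That coefficient is $m_{k,l}$. In particular, $m_{1,0}=m_{0,1}=2\sum_t t\beta^t=2\beta/(1-\beta)^2$.

For the last bound, put $\phi(x)=x_1/4+x_2/4+x_1x_2/2$. For small $x$,
\[
(1-\beta)G(x)=\frac{1}{1-q\phi(x)}=\sum_{n\ge0}q^n\phi(x)^n.
\]
Consider a random walk from $(0,0)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$, taken with probabilities $1/4$, $1/4$ and $1/2$. The coefficient $p_n$ of $x_1^kx_2^l$ in $\phi^n$ is the probability that the walk is at $(k,l)$ after $n$ steps. It vanishes unless $\max(k,l)\le n\le k+l$. The walk never revisits a point, so $\sum_np_n\le1$. Hence
\[
(1-\beta)m_{k,l}=\sum_nq^np_n\le\max\big\{q^{\max(k,l)},\,q^{k+l}\big\}.
\]
The two cases follow because $q\le1$ exactly when $\beta\le1/9$.
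\end{proof}

\begin{proof}[PROOF OF PROPOSITION \ref{prop:equations}]
Conditioning on the first transition and its two coins gives
\begin{align*}
g_\epsilon&=R+\beta\sum_{b_1,b_2}w_{b_1}(\epsilon_1)w_{b_2}(\epsilon_2)P_{b_1b_2}\,g_\epsilon\\
&=R+\beta\big(P_{00}+\epsilon_1D_1+\epsilon_2D_2+\epsilon_1\epsilon_2D_{12}\big)g_\epsilon.
\end{align*}
For small $\epsilon_1,\epsilon_2\ge0$, substitute the series from Theorem~\ref{thm:main} and compare coefficients.
\end{proof}

\begin{proof}[PROOF OF PROPOSITION \ref{prop:sharp}]
For $t\ge1$, follower $i$ guesses wrongly exactly when his message is distorted, so $c_i(t)=(-1)^{b_{i,t}}$. Since $s^{F_1}(t)=R(\zeta(t-1))$, we get
\[
R(\zeta(t))=R(\zeta(t-1))\,(-1)^{b_{1,t}+b_{2,t}}.
\]
The coins are independent and $E_\epsilon[(-1)^{b_{i,t}}]=1-2\epsilon_i$. Therefore
\[
g_\epsilon=R\sum_{t\ge0}\beta^t(1-2\epsilon_1)^t(1-2\epsilon_2)^t,
\]
which gives both formulas. As $|R(\zeta)|=1$, summing nonnegative terms gives
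\[
\sum_{k,l\ge0}\epsilon_1^k\epsilon_2^l\,|\alpha^{k,l}(\zeta)|=\sum_{t\ge0}\big[\beta(1+2\epsilon_1)(1+2\epsilon_2)\big]^t
\]
for every $\zeta$. The right side is finite exactly when $\beta(1+2\epsilon_1)(1+2\epsilon_2)<1$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Chang Y, Keblis MF, Li R, Iakovou E, White CC III (2019) The value of misinformation and disinformation. arXiv:1901.01464.

Chang Y, Keblis MF, Li R, Iakovou E, White CC III (2022) Misinformation and disinformation in modern warfare. \textit{Operations Research}, doi:10.1287/opre.2021.2253.

Georgakopoulos A, Panagiotis C (2018) Analyticity results in Bernoulli percolation. arXiv:1811.07404, version of November 2018.

Harwood A, Faustino J, Altair A (2026) Calculating mutual information between a reward maximizer and its environment. arXiv:2602.12963.

Kesten H (1981) Analyticity properties and power law estimates of functions in percolation theory. \textit{Journal of Statistical Physics} 25:717--756.

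Kraske B, Ho QH, Rossi F, Lahijanian M, Sunberg Z (2026) Robustness analysis of POMDP policies to observation perturbations. arXiv:2604.21256.

M\"uller J, Mont\'ufar G (2021) The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. arXiv:2110.07409.

Nacu \c{S}, Peres Y (2005) Fast simulation of new coins from old. \textit{Annals of Applied Probability} 15(1A):93--115.

Ortiz OL, Erera AL, White CC III (2013) State observation accuracy and finite-memory policy performance. \textit{Operations Research Letters} 41.

Schweitzer PJ (1968) Perturbation theory and finite Markov chains. \textit{Journal of Applied Probability} 5:401--413.

Tang Y, Valko M, Munos R (2020) Taylor expansion policy optimization. arXiv:2003.06259.

\endgroup

\end{document}
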